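# A Short Proof of Fliege's Complexity Estimate for Convex Bicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicriteria problem is commonly treated by solving many weighted single-criterion problems. For two normalized linear objectives on a compact convex set with a self-concordant barrier, Fliege gave a branching interior-point method whose bound on the work per point improves as the grid of weights is refined. We give a short proof of his estimate, for the same algorithm with the usual stopping rule and for all admissible parameters. Newton steps are grouped by the value of the barrier parameter, so that counting them takes one triangle inequality and one geometric series. Our bound holds for all accuracies and grid sizes. It yields Fliege's formula, with an additive constant from his derivation restored, unless the starting point already passes the stopping test. Both qualifications are necessary.

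## 1 Introduction

A problem with conflicting objectives usually has many optimal compromises, and a decision maker needs to see a representative sample of them. Such a sample can be computed by minimizing weighted sums of the objectives over a grid of weights. Neighboring weights give similar problems, so one would like these problems to share their work. How much can provably be shared is the question considered here.

Warm starts for interior-point methods have been analyzed by several authors, see, e. g., Yıldırım and Wright [8] for linear programs and Fliege and Heseler [3] for convex quadratic multicriteria problems. Bergou, Diouane, and Kungurtsev [1] bound the cost of Newton continuation over a grid of weights, but for unconstrained, strongly convex problems. General convex feasible sets were treated by Fliege [2], whose main result is a complexity estimate [2, Theorem 7.2] for a branching method [2, Algorithm 7.1]. (All statements about [2] refer to the preprint of 2004.) The algorithm and the estimate are his. So is the insight that two problems at distance $\delta$ can share iterates until the barrier parameter is of order $1/\delta$.

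The only earlier proof known to us is the original one. It first analyzes a pair of problems by expanding the squared Newton decrement and converting the result into a number of saved iterations. It then follows a worst-case branching schedule and subtracts the savings from a cold-start bound, which requires exact knowledge of the constants. Our proof needs no analysis of pairs, no schedule, and no subtraction. It bounds the number of problems that make a step at each value of the barrier parameter, and adds these bounds. We also justify the bound on the corrector steps, which in [2] rests on an assumption that the algorithm does not enforce. No lemma of [2] is used.

## 2 Convex Bicriteria Optimization

### 2.1 The Problem

Let $G\subseteq\mathbb R^m$ be compact and convex with nonempty interior, and let $\|x\|_2\le R$ on $G$. The objectives are $\langle c_1,\cdot\rangle$ and $\langle c_2,\cdot\rangle$ with $c_1,c_2\neq0$. As in [2, Section 7], they are normalized so that $\|c_1\|_2,\|c_2\|_2\le1$.

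### 2.2 Scalarization

For $\mu\in[0,1]$, put $c(\mu):=\mu c_1+(1-\mu)c_2$. A point $x\in G$ is an *$\varepsilon$-solution for $\mu$* if
$$\langle c(\mu),x\rangle-\min_{y\in G}\langle c(\mu),y\rangle\le\varepsilon .$$
A finite subset of $[0,1]$ is a *$\delta$-covering* if every point of $[0,1]$ lies within distance $\delta$ of it. Given $\varepsilon>0$ and $0<\delta<1$, we seek a $\delta$-covering and an $\varepsilon$-solution for each of its elements.

Section 3 collects the facts about Newton steps that we need. Section 4 states the algorithm, counts its steps, and ends with the complexity theorem.

## 3 The Primal Path-Following Method

### 3.1 The Barrier

Let $F$ be a self-concordant barrier for $G$ with parameter $\vartheta\ge1$. Its Hessian is positive definite because $G$ is bounded. For $x\in\operatorname{int}(G)$, define the mutually dual norms
$$\|h\|_x:=\langle h,\nabla^2F(x)h\rangle^{1/2},\qquad \|p\|_x^\circ:=\langle p,\nabla^2F(x)^{-1}p\rangle^{1/2}.$$
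By the definition of $\vartheta$, we have $\|\nabla F(x)\|_x^\circ\le\sqrt\vartheta$. For a weight $\mu$ and a barrier parameter $t>0$, the Newton decrement and the Newton iterate are
$$\lambda(\mu,t,x):=\|tc(\mu)+\nabla F(x)\|_x^\circ,\qquad x^+:=x-\nabla^2F(x)^{-1}\big(tc(\mu)+\nabla F(x)\big).$$
Thus $\|x^+-x\|_x=\lambda(\mu,t,x)$. We use three textbook results.

**(F1)** [6, Theorem 2.1.1] If $\varrho:=\|y-x\|_x<1$, then $y\in\operatorname{int}(G)$ and
$$(1-\varrho)^2\nabla^2F(x)\preceq\nabla^2F(y)\preceq(1-\varrho)^{-2}\nabla^2F(x).$$
In particular, $\|p\|_y^\circ\le\|p\|_x^\circ/(1-\varrho)$ for all $p$.

**(F2)** [5, Theorem 4.1.14] If $a:=\lambda(\mu,t,x)<1$, then $\lambda(\mu,t,x^+)\le\big(a/(1-a)\big)^2$.

**(F3)** [5, Theorem 4.2.7, with $\beta=1/3$] If $\lambda(\mu,t,x)\le1/3$, then $\langle c(\mu),x\rangle$ exceeds its minimum over $G$ by at most $(\vartheta+\sqrt\vartheta/2+1/6)/t\le2\vartheta/t$.

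If $\|h\|_x<1$, then $x\pm h\in G$ by (F1), and so $\|h\|_2\le R$. By duality,
$$\|p\|_x^\circ\le R\|p\|_2\qquad(x\in\operatorname{int}(G),\ p\in\mathbb R^m).\tag{1}$$

### 3.2 The Two Stages

Fix constants with
$$0<\lambda_2<\lambda_3<\hat\lambda_3<2-\sqrt3<0.268,\qquad \Big(\frac{\hat\lambda_3}{1-\hat\lambda_3}\Big)^2\le\lambda_3'<\lambda_3 .\tag{2}$$
Every choice allowed in [2, Algorithm 7.1] satisfies (2). All $O$-constants below depend only on these four numbers.

The first stage supplies $x_0\in\operatorname{int}(G)$ with $\|\nabla F(x_0)\|_{x_0}^\circ<\lambda_2$. As in [2, Theorem 7.2], its cost is not counted. Put
$$K:=\max\{\|c_1\|_{x_0}^\circ,\|c_2\|_{x_0}^\circ\},\qquad t_0:=\frac{\lambda_3-\|\nabla F(x_0)\|_{x_0}^\circ}{K}>\frac{\lambda_3-\lambda_2}{K}.\tag{3}$$
Then $\lambda(\mu,t_0,x_0)\le\lambda_3$ for all $\mu\in[0,1]$.

The second stage alternates Newton steps with updates $t:=qt$ and stops when $t\ge T$. Here
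$$q:=e^\gamma,\qquad \gamma:=\frac{\lambda_3-\lambda_3'}{\lambda_3+\sqrt\vartheta},\qquad T:=\frac{2\vartheta}{\varepsilon}.$$
The pseudocode in [2] leaves the stopping test unspecified, but the iteration bound [2, (30)] is that of a threshold rule of this kind. Enlarging $T$ by a constant factor affects only the constants below.

The first lemma is the usual estimate for the update, compare [5, 7].

**Lemma 3.1** *We have $q<8/7$, and for all $\mu$, $t$, and $x$,*
$$\lambda(\mu,qt,x)<\lambda_3+q\big(\lambda(\mu,t,x)-\lambda_3'\big).$$

**Proof:** From $\lambda_3'\ge\lambda_3^2/(1-\lambda_3)^2\ge\lambda_3^2+2\lambda_3^3$ and $\vartheta\ge1$ we get $\gamma\le\lambda_3(1-2\lambda_3)\le1/8$. Hence $q<1/(1-\gamma)\le8/7$. The triangle inequality gives $\lambda(\mu,qt,x)\le q\lambda(\mu,t,x)+(q-1)\sqrt\vartheta$, and $q(1-\gamma)<1$ is equivalent to $(q-1)\sqrt\vartheta<\lambda_3-q\lambda_3'$. □

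The second lemma is needed only for the corrector steps. It follows the textbook proof of (F2), but measures the new residual with the averaged Hessian. (The sharp bound, described by a differential equation, is due to Hildebrand [4].)

**Lemma 3.2** *If $a:=\lambda(\mu,t,x)\le5/12$, then $\lambda(\mu,t,x^+)\le\frac49\cdot\frac{a}{1-a}$.*

**Proof:** Put $h:=x^+-x$, $H_s:=\nabla^2F(x+sh)$, and $A:=\int_0^1H_s\,ds$. Choose coordinates in which $H_0=I$. Then $\|h\|_2=a$, and the new residual is $p:=tc(\mu)+\nabla F(x^+)=(A-I)h$. By integrating (F1), each eigenvalue $g$ of $A$ lies in $[1-a,1/(1-a)]$, and so $(g-1)^2/g\le a^2/(1-a)$. Therefore
$$\langle p,A^{-1}p\rangle\le a^4/(1-a).$$
Next, (F1) gives $\|(1-s)h\|_{x+sh}\le(1-s)a/(1-sa)<1$. Applying (F1) at $x+sh$ yields $H_s\preceq(1-sa)^2(1-a)^{-2}H_1$, and hence $A\preceq(1-a+a^2/3)(1-a)^{-2}H_1$. It follows that
$$\lambda(\mu,t,x^+)=\langle p,H_1^{-1}p\rangle^{1/2}\le\frac{a}{1-a}\cdot a\sqrt{1+\frac{a^2}{3(1-a)}}.$$
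The second factor is at most $\frac5{12}\sqrt{277/252}<4/9$. □

## 4 Solving All Scalarized Programs Together

### 4.1 The General Idea

The weights are arranged in a binary tree. Put $\delta_j:=2^{-j-1}$. The $2^j$ *nodes of depth $j$* are the odd multiples of $\delta_j$ in $[0,1]$. Such a node $\mu$ represents the interval $[\mu-\delta_j,\mu+\delta_j]$, and its children are $\mu\pm\delta_j/2$. The tree ends at the least depth $N\ge0$ with $\delta_N\le\delta$. Its leaves form a $\delta$-covering, and
$$2^N\le1/\delta.\tag{4}$$
(If distances strictly below $\delta$ are wanted and $\delta_N=\delta$, add one level. Then (4) still holds, and the analysis uses nothing else about $N$.)

A node follows its central path as long as its iterate serves both ends of its interval. Then its children take over. We will see that, apart from the root, only $O(\min\{Rt,1/\delta\})$ nodes make a step at the barrier parameter $t$. Since $t$ grows geometrically, the sum of these numbers is easy to estimate.

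### 4.2 The Algorithm

The following is Steps 6–7 of [2, Algorithm 7.1], written node by node.

**Algorithm 4.1 (Fliege)** The root $\mu=1/2$ receives $(t_0,x_0)$. A node $\mu$ of depth $j$ that has received $(t,x)$ proceeds as follows.

1. (Corrector steps.) `WHILE` $\lambda(\mu,t,x)\ge\lambda_3$ `DO` $x:=x^+$.
2. (Path steps.) `WHILE` $t<T$ `AND` ($j=N$ `OR` $\lambda(\mu\pm\delta_j,t,x)<\hat\lambda_3$ for both signs) `DO` $x:=x^+$, followed by $t:=qt$.
3. (Branching.) If $j<N$, pass $(t,x)$ to both children. Otherwise, output $(\mu,x)$.

### 4.3 Analysis

For the current pair $(t,x)$ of a node $\mu$ of depth $j$, write
$$r:=tc(\mu)+\nabla F(x),\qquad u:=t\delta_j(c_1-c_2),\qquad a:=\|r\|_x^\circ,\qquad b:=\|u\|_x^\circ .$$
The triangle inequality and (1) give, for $|s|\le1$,
$$\lambda(\mu+s\delta_j,t,x)=\|r+su\|_x^\circ\le a+|s|\,b,\qquad b\le Rt/2^j .\tag{5}$$

Lemma 4.3 will show, independently of the count, that Step 1 stays in $\operatorname{int}(G)$ and terminates. Step 1 ends with $a<\lambda_3$, and a path step preserves this by (F2), (2), and Lemma 3.1. Hence
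$$a<\lambda_3\quad\text{before and after each path step, and in Step 3.}\tag{6}$$
A leaf stops only when $t\ge T$, so by (F3) its output is an $\varepsilon$-solution.

**Path steps.** Put $\sigma:=(\hat\lambda_3-\lambda_3)/(2R)$.

**Lemma 4.2** *If a node of depth $j\ge1$ makes a path step at the barrier parameter $t$, then $2^j\le t/\sigma$.*

**Proof:** Its parent left Step 2 with a barrier parameter $t'\le t<T$, so one of the two endpoint tests failed. Applying (5) and (6) to the parent gives $\hat\lambda_3\le a+b\le\lambda_3+Rt/2^{j-1}$. □

Every path step is made at one of the values $t_i:=t_0q^i<T$, $i\ge0$, and each node makes at most one path step at each value. Write $\ln_+:=\max\{\ln,0\}$. The root makes at most $1+\gamma^{-1}\ln_+(T/t_0)$ path steps.

There are $2(2^J-1)$ nodes of depths $1,\dots,J$. By Lemma 4.2 and (4), a node other than the root that steps at $t_i$ has a depth $j$ with $2^j\le w_i/\delta$, where
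$$w_i:=\min\{\delta t_i/\sigma,\,1\}.$$
The number of such nodes is therefore at most $\max\{2(w_i/\delta-1),0\}\le2(1/\delta-1)w_i$.

The terms $w_i<1$ form a geometric progression, with sum at most $1/(1-e^{-\gamma})\le1+1/\gamma$. The terms $w_i=1$ have $\sigma/\delta\le t_i<T$, so there are at most $1+\gamma^{-1}\ln_+(\delta T/\sigma)$ of them. Since $\gamma<1$, the total number of path steps is at most
$$\frac1\gamma\left(1+\ln_+\frac{T}{t_0}+2\Big(\frac1\delta-1\Big)\Big(3+\ln_+\frac{\delta T}{\sigma}\Big)\right).\tag{7}$$

**Corrector steps.** The count in [2, Section 7.3] presupposes that each node starts with $a<\hat\lambda_3$. If this is granted, one corrector step suffices by (F2) and (2). However, a parent passes on its iterate *after* an endpoint test has failed, so the test does not guarantee this inequality. The next lemma closes the gap.

**Lemma 4.3** *All iterates lie in $\operatorname{int}(G)$, and each node makes $O(1)$ corrector steps.*

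**Proof:** Path steps of leaves are covered by (6) and (F1). We show that all other operations preserve
$$a\le5/12,\qquad a+b\le5/9.\tag{8}$$
By (F1), the iterates then stay in $\operatorname{int}(G)$. Initially $a\le\lambda_3$ and $b\le t_0K\le\lambda_3$, so (8) holds. Let $a'$, $b'$ be the values after an operation.

*Branching.* By (5), a child has $a'\le a+b/2$, and $b'=b/2$. Thus $a'+b'\le a+b$. Moreover, (6) gives $a'\le(\lambda_3+5/9)/2<5/12$.

*Corrector step.* Lemma 3.2 and (F1) give
$$a'\le\frac{16}{21}\,a,\qquad a'+b'\le\frac{\frac49a+b}{1-a}\le\frac{\frac59-\frac59a}{1-a}=\frac59 .$$

*Path step with $j<N$.* Both tests $\|r\pm u\|_x^\circ<\hat\lambda_3$ hold, so the parallelogram law gives $a^2+b^2<\hat\lambda_3^2$. Put $\alpha:=a/(1-a)$ and $\beta:=b/(1-a)$. Then $\alpha^2+\beta^2\le\lambda_3'$ by (2). From (F2) and Lemma 3.1 we obtain
$$a'<\lambda_3+q(\alpha^2-\lambda_3')\le\lambda_3-q\beta^2,$$
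while (F1) gives $b'\le q\beta$. Hence $a'<\lambda_3$ and $a'+b'<\lambda_3+q/4<0.268+2/7<5/9$.

Each node therefore starts with $a\le5/12$, and each corrector step multiplies $a$ by at most $16/21$. So $a<\lambda_3$ is reached after a number of steps bounded in terms of $\lambda_3$ alone. □

**The total.** Put $M:=\ln(\vartheta K/\varepsilon)$ and $L:=\ln(\vartheta R\delta/\varepsilon)$, and let $M_+$, $L_+$ be their positive parts. We have $1/\gamma=O(\sqrt\vartheta)$ and $\delta T/\sigma=O(e^L)$, and (3) gives $T/t_0=O(e^M)$. The tree has at most $1+2(1/\delta-1)$ nodes. By (7) and Lemma 4.3, the number of all Newton steps is at most
$$O(1)\sqrt\vartheta\,\Big(1+M_++\Big(\frac1\delta-1\Big)(1+L_+)\Big).\tag{9}$$

To write this in the form used in [2], take any $C_1\ge0$ with $\min\{L,M\}+C_1\ge2$. Then $1+M_+\le3(M+C_1)$ and $1+L_+\le3(L+C_1-1)$. Since $\ln(1/\delta)\le1/\delta-1$ and $M-L-\ln(1/\delta)=\ln K-\ln R$, the bracket in (9) is at most
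$$3\Big(M+C_1+\Big(\frac1\delta-1\Big)(L+C_1)-\ln\frac1\delta\Big)=3\Big(\frac{L+C_1}{\delta}+\ln K-\ln R\Big).$$
If $t_0<T$, then $M>\ln((\lambda_3-\lambda_2)/2)$ by (3). If $L$ is also bounded below by a constant, then $C_1$ can be taken to be a constant. We have proved the following result.

**Theorem 4.4 (Complexity Estimate)** *Let $G\subseteq\mathbb R^m$ be compact and convex with nonempty interior, let $\|x\|_2\le R$ on $G$, and let $F$ be a self-concordant barrier for $G$ with parameter $\vartheta$. Let $0<\|c_1\|_2,\|c_2\|_2\le1$, $\varepsilon>0$, and $0<\delta<1$. Assume (2), and define $K$ and $t_0$ by (3). Then Algorithm 4.1 computes a $\delta$-covering of $[0,1]$ and an $\varepsilon$-solution for each of its elements, and its number of Newton steps is bounded by (9).*

*Suppose in addition that $t_0<T$ and that $\delta\ge\kappa\varepsilon/(\vartheta R)$, where $\kappa>0$ depends only on the parameters in (2). Then the number of Newton steps is at most*
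$$O(1)\left(\frac{\sqrt\vartheta}{\delta}\big(\ln\vartheta+\ln(1/\varepsilon)+\ln R+\ln\delta+C_1\big)+\sqrt\vartheta\,(\ln K-\ln R)\right),\tag{10}$$
*where $C_1$ and the $O$-constant depend only on those parameters. If $\varepsilon\le e^{-2}\vartheta\min\{K,R\delta\}$, then (10) holds with $C_1=0$.*

Note that the hypothesis of [2, Theorem 7.2] on $\delta$ is
$$\delta\ge\varepsilon\,\frac{(\hat\lambda_3^2-\lambda_3^2+1)^{1/2}-1}{18R(2\vartheta+\zeta/2)},$$
where $\zeta>0$ depends only on $\lambda_3'$. Since $\vartheta\ge1$, it implies ours. The further hypothesis $\varepsilon K<1$ made there is not needed.

Note also that neither the constant $C_1$ nor the condition $t_0<T$ can simply be dropped from (10).

- The constant $C_1$ appears in the display preceding [2, Theorem 7.2], but not in the theorem itself. Take $G=[-1,1]$, $F(x)=-\ln(1-x^2)$, $\vartheta=R=1$, $x_0=0$, $c_1=-c_2=1$, and $\delta=\varepsilon=1/2$. All hypotheses of [2] hold. Yet $L=0$ and $K=1/\sqrt2$, so (10) would be negative without $C_1$.
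- If $c_1,c_2\to0$ in the same example, then $K\to0$, and (10) becomes negative for every fixed $C_1$. The condition $t_0<T$ rules this out. The excluded case is trivial: for $t_0\ge T$, the point $x_0$ is already an $\varepsilon$-solution for every weight by (F3). The bound (9) covers this case as well.

Finally, solving each problem separately from $x_0$ takes $O(\sqrt\vartheta\,(1+M_+))$ Newton steps per point. In (9) this amount is paid once. The remaining cost per point is $O\big(\sqrt\vartheta\,(1+\ln_+(\vartheta R\delta/\varepsilon))\big)$, which falls to $O(\sqrt\vartheta)$ as the grid is refined.

## References

[1] E. Bergou, Y. Diouane, and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

[2] Jörg Fliege. An Efficient Interior-Point Method for Convex Multicriteria Optimization Problems. Ergebnisberichte Angewandte Mathematik 248, Universität Dortmund, February 25, 2004. Journal version in *Mathematics of Operations Research*, 2006, doi:10.1287/moor.1060.0221.

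[3] Jörg Fliege and Andree Heseler. Constructing approximations to the efficient set of convex quadratic multiobjective problems. Ergebnisberichte Angewandte Mathematik 211, Universität Dortmund, 2002.

[4] Roland Hildebrand. Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650, 2020.

[5] Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, Boston, 2004.

[6] Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[7] James Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, Philadelphia, 2001.

[8] E. Alper Yıldırım and Stephen J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM Journal on Optimization*, 12:782–810, 2002.
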